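# Sample Complexity of Semi-Supervised Naive Bayes Without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels semi-supervised learning (SSL) needs when the data follow a mixture of $K$ product distributions on $d$ features, each component carrying a class label. We assume no identifiability, separation, rank condition or minimum weight. With binary features, supervised learning needs $\Omega(Kd/\varepsilon^2)$ labels to reach excess risk $\varepsilon$. We show that for every integer $t\ge1$, $(Kd/\varepsilon)^{O(t)}$ unlabeled samples reduce this to $K^{1+1/t}/\varepsilon^2$ labels, up to polylogarithmic factors. This trade-off is necessary: for small $\varepsilon$, the minimax number of labels given $\varepsilon^{-t}$ unlabeled samples is $K^{1+\Theta(1/t)}/\varepsilon^2$, again up to polylogarithmic factors. The estimator recovers the joint law of features and label. It extends to Gaussian and nonparametric features, and it tolerates labels that violate the model. The main ingredient is a structural theorem: all $K$-component product mixtures close to a given distribution can be described, to accuracy $\varepsilon$, with a number of bits nearly linear in $K$ and polylogarithmic in $d$.

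## 1 Introduction

A standard explanation for the success of SSL is that unlabeled data reveal the components of a mixture, so that labels are needed only to name them. Suppose the density of the unlabeled data is

$$F^*(x)=\sum_{k=1}^K\lambda_kf_k(x).\tag{1}$$

Castelli and Cover (1995, 1996) made this explanation precise for two identifiable components, and Sinha and Belkin (2007) studied imperfect models. Dan et al. (2018) treated $K$ nonparametric components. Given a mixing measure $\Lambda$ that satisfies a gap condition, they match components to classes with $O(K\log K)$ labels. Their risk bound contains the Wasserstein distance $W_1(\Lambda,\Lambda^*)$ from $\Lambda$ to the true class conditionals, and labels do not reduce this term.

We study the most widely used instance of (1), in which the features are independent within each component:

$$f_k(x)=\prod_{j=1}^df_{kj}(x_j).\tag{2}$$

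This is the latent class or naive Bayes model. It underlies semi-supervised text classification (Nigam et al., 2000) and much of the theory of nonparametric mixtures (Hall and Zhou, 2003; Allman et al., 2009). Even here, the explanation above leaves three questions unanswered.

(a) *What if the mixture is not identifiable?* Under the uniform distribution on $\{0,1\}^d$, the leaves of any decision tree form a product mixture (Feldman et al., 2008). All these models have the same $F^*$. Already for $Y=X_1$ and $Y=X_2$, the true mixing measures are at $W_1$-distance $1/2$, so no $\Lambda$ computed from unlabeled data is close to both. Uniqueness theorems exclude such cases by assumption (Kruskal, 1977; Bhaskara et al., 2014; Lovitz and Petrov, 2023; Lyu and Yang, 2025; Wang and Yuan, 2026).

(b) *What if the unlabeled sample has polynomial size?* Even when every feature separates every pair of components, identifying them can take $e^{\Omega(K)}$ samples (Gordon et al., 2024). Known polynomial guarantees for SSL in mixtures use additional structure, such as incoherent components (Anandkumar et al., 2014) or two Gaussians with a sparse mean difference (Azar and Nadler, 2024).

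(c) *How do the two kinds of samples trade off?* If unlabeled data cannot determine the components, then labels must do more than name them. Supervised learning has to estimate about $Kd$ parameters, and it is not clear how many of them unlabeled data can remove in the worst case.

**Contributions.** We show that polynomially many unlabeled samples always reduce the effective number of parameters from $Kd$ to nearly $K$ (Theorem 4.1). For any fixed $\gamma>0$, this gives near-Bayes classification and recovery of $\Lambda^*$ from $\widetilde O(K^{1+\gamma}/\varepsilon^2)$ labels with binary or Gaussian features. For smooth nonparametric features and fixed $K$, it gives the rate of a one-dimensional problem (Theorem 4.2 and its corollaries). We then prove that $\gamma=0$ is impossible with a polynomial unlabeled sample, and we determine the degree of the polynomial as a function of $\gamma$ up to a constant factor (Theorem 4.5 and Corollary 4.6). To our knowledge, no label bound sublinear in $d$ was known for arbitrary $K$-component product mixtures. Our results are statistical, and the estimator is not computationally efficient.

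## 2 SSL as list identification

We replace the single mixing measure of Dan et al. (2018) by a list of models:

1. Fit the marginal $F^*$ from the unlabeled data, without trying to recover its components.
2. List, up to error $\varepsilon$, every labeled model whose marginal is close to this fit.
3. Choose from the list using the labeled data.

Selecting from a cover built with unlabeled data is a classical idea (Benedek and Itai, 1991; Balcan and Blum, 2010). The difficulty is to prove that the list is short.

**Labeled mixtures.** Let $K,d,q\ge2$. Features lie in $[q]^d$ and labels in a set $\mathcal Y$ with $|\mathcal Y|\le K$. Continuous features will be handled by binning. Let $\mathcal G$ be a known set of probability vectors on $[q]$, possibly all of them. A *model* $\theta\in\Theta$ consists of weights $\lambda_k\ge 0$ summing to one, marginals $f_{kj}\in\mathcal G$, and labels $y_k\in\mathcal Y$. With $f_k$ as in (2), its joint law and marginal are

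$$P_\theta(x,y)=\sum_{k:\,y_k=y}\lambda_kf_k(x),\qquad F_\theta(x)=\sum_k\lambda_kf_k(x).$$

A class may consist of one component or of several. We observe $n$ samples from a joint law $P^*$ and, independently, $m$ samples from its marginal $F^*$.

**Distances.** We write $|\cdot|$ for the Euclidean norm, $d_{\rm TV}$ for total variation, and $h^2(f,f')=\sum_x(\sqrt{f(x)}-\sqrt{f'(x)})^2$. Recall that $d_{\rm TV}\le h$ and that $h^2$ is subadditive over products. The mixing measure of a joint law puts mass $\mathbb P(Y=y)$ on the law of $X$ given $Y=y$. The Wasserstein distance $W_1$ between mixing measures has ground metric $d_{\rm TV}$. Logarithms are natural, and $C,c>0$ denote absolute constants.

**Complexity parameters.** Fix $\varepsilon\in(0,1/2]$ and an integer $t\ge1$, and put

$$\Gamma=Kdq/\varepsilon,\qquad \ell=\log\Gamma,\qquad \delta=\Gamma^{-23t},\qquad S\asymp t^4\ell^5K^{1+1/t}.$$

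The exact value of $S$ is given in Appendix A. Choose $R\in[1,\Gamma]$ such that

$$h^2(f,f')\le R^2|f-f'|^2+\varepsilon^2/d\qquad\text{for all }f,f'\in\mathcal G.\tag{3}$$

Since $h^2(f,f')\le\sqrt q\,|f-f'|$, the choice $R=\sqrt{dq}/\varepsilon$ always works. Let $H$ be the logarithm of the Euclidean covering number of $\mathcal G$ at radius $\varepsilon/(RS^6)$. This measures the complexity of a single feature, and it is always $O(q(\ell+\log t))$.

## 3 The estimator

Both stages use the minimum distance estimator of Yatracos. Given a finite set $\mathcal Q$ of distributions and $N$ samples from any $P$, it returns $\widehat Q\in\mathcal Q$ such that, with probability at least $1-\alpha$,

$$d_{\rm TV}(\widehat Q,P)\le3\min_{Q\in\mathcal Q}d_{\rm TV}(Q,P)+\sqrt{2\log(2|\mathcal Q|^2/\alpha)/N}.\tag{4}$$

This is Theorem 6.3 of Devroye and Lugosi (2001) combined with Hoeffding's inequality.

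**Unlabeled stage.** Apply this estimator to the unlabeled sample and a smallest $\delta/8$-net of $\{F_\theta:\theta\in\Theta\}$ in total variation. Call the output $F_{\theta_0}$.

**Labeled stage.** Define the set of models consistent with the fit,

$$\Theta(\theta_0)=\{\theta\in\Theta:d_{\rm TV}(F_\theta,F_{\theta_0})\le\delta\}.$$

Apply the estimator to the labeled sample and a smallest $3\varepsilon$-net $\mathcal L(\theta_0)$ of $\{P_\theta:\theta\in\Theta(\theta_0)\}$. Call the output $\widehat P$. Let $\widehat\Lambda$ be its mixing measure and $\widehat g(x)\in\arg\max_y\widehat P(x,y)$ its classifier.

## 4 Statistical results

### 4.1 Size of the list

Our main result holds at every point of the parameter space, however degenerate.

**Theorem 4.1.** *For every $\theta_0\in\Theta$,*

$$\log|\mathcal L(\theta_0)|\le CS(H+\log d).$$

Thus a product mixture is determined by its marginal up to about $K^{1+1/t}$ one-dimensional distributions.

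The closest earlier result is the small cover theorem of Diakonikolas and Kane (2020). For mixtures of identity-covariance Gaussians, it confines the means to a cover of logarithmic size about $K^{1/t}$. That application uses all moments of the mixing measure up to order $2t$. For product mixtures, $F^*$ determines only the moments that use each feature at most once, and the decision tree example shows that the others can vary widely.

The proof of Theorem 4.1 has three steps.

1. Split the features into disjoint blocks. Apart from at most $K$ exceptional vectors *over all blocks together*, the components of $\theta$ restricted to a block lie near a space determined by $\theta_0$ (Lemma B.1).
2. Product tensors near a space of dimension $2K$ have short descriptions (Lemma B.2). The exceptional vectors are too long to describe, so we first compress the features by a random hash that preserves independence. It follows that any hashed version of $\theta$ can be described with few bits per entry.
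3. If the list were long, some hashed version would need more bits per entry than this (Lemmas B.3 and B.4).

### 4.2 Sample complexity

The true law $P^*$ need not belong to the model. Define

$$\Delta^*=\inf\{d_{\rm TV}(P_\theta,P^*):\theta\in\Theta,\ d_{\rm TV}(F_\theta,F^*)\le\delta/8\},$$

with $\inf\emptyset=1$. If $P^*=P_\theta$ for some $\theta\in\Theta$, then $\Delta^*=0$.

**Theorem 4.2.** *Let $\alpha\in(0,1)$, and suppose that*

$$m\ge C\,\Gamma^{50t}\log(2/\alpha),\qquad n\ge C\,\frac{S(H+\log d)+\log(1/\alpha)}{\varepsilon^2}.$$

*Then $d_{\rm TV}(\widehat P,P^*)\le3\Delta^*+10\varepsilon$ with probability at least $1-\alpha$.*

### 4.3 Classification error

Let $g^*$ be the Bayes classifier and $\Lambda^*$ the mixing measure of $P^*$.

**Corollary 4.3 (Classification error).** *On the event of Theorem 4.2,*

$$\mathbb P(\widehat g(X)\ne Y)\le\mathbb P(g^*(X)\ne Y)+6\Delta^*+20\varepsilon,\qquad W_1(\widehat\Lambda,\Lambda^*)\le9\Delta^*+30\varepsilon.$$

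Non-identifiability therefore causes no irreducible error. We next specialize to three kinds of features. Here $\widetilde O$ hides fixed powers of the logarithms of the parameters.

**Corollary 4.4.** *Let $1\le t\le\log(Kd/\varepsilon)$ and $L\ge 2$, and let $P^*$ be a labeled mixture of $K$ product distributions. In each of the following cases, the stated sample sizes give total variation error, excess risk and $W_1$ error $O(\varepsilon)$ with probability $0.99$.*

1. *Arbitrary marginals on $[q]$:*
$$m=(Kdq/\varepsilon)^{O(t)},\qquad n=\widetilde O\big(qK^{1+1/t}/\varepsilon^2\big).$$
2. *Gaussian marginals with unknown means in $[-L,L]$ and unknown standard deviations in $[1/L,L]$:*
$$m=(KdL/\varepsilon)^{O(t)},\qquad n=\widetilde O\big(K^{1+1/t}/\varepsilon^2\big).$$
3. *Marginal densities on $[0,1]$ that are at least $1/L$ and have Hölder-$\beta$ norm at most $L$. With constants and logarithmic powers depending on $\beta$ and $L$,*
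$$m=(Kd/\varepsilon)^{O(t)},\qquad n=\widetilde O\big(K^{(1+1/t)(1+6/\beta)}\,\varepsilon^{-2-1/\beta}\big).$$

In the first two cases, $t=\lceil\log K\rceil$ makes the label bound linear in $K$ up to logarithms, with a quasi-polynomial unlabeled sample. In the third, $\varepsilon^{-2-1/\beta}$ is the classical rate for a *single* $\beta$-smooth feature (Yang, 1999).

### 4.4 Lower bounds

Consider binary features, two classes and unrestricted $\mathcal G$. Let $n^*(m)$ be the least $n$ for which some learner with $m$ unlabeled and $n$ labeled samples has expected excess risk at most $\varepsilon$ under every $P_\theta$.

**Theorem 4.5.** *Let $d\ge2\log_2K$ and $\varepsilon\le c$.*

1. *For every $m$, $n^*(m)\ge cK/\varepsilon^2$.*
2. *For every $m$, $n^*(m)+m\ge cKd/\varepsilon^2$.*
3. *If $d\ge K$, $\varepsilon\le c/K^2$ and $m\le\varepsilon^{-t}$ for an integer $t\ge 1$, then $n^*(m)\ge cK^{1+1/t}/\varepsilon^2$.*

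Part 1 shows that the bound $\widetilde O(K/\varepsilon^2)$ is optimal up to logarithms, even when $F^*$ is known. Part 2 with $m=0$ gives the supervised baseline. Part 3 shows that the factor $K^{1/t}$ reflects a real trade-off.

**Corollary 4.6 (Relative value of labeled and unlabeled samples).** *Let $\varepsilon\le c/K^2$ and $K\le d\le1/\varepsilon$. For every integer $t\ge200$,*

$$c\,\frac{K^{1+1/t}}{\varepsilon^2}\ \le\ n^*\big(\lfloor\varepsilon^{-t}\rfloor\big)\ \le\ C\,\frac{K^{1+400/t}}{\varepsilon^2}\log^{10}(1/\varepsilon).$$

### 4.5 Discussion of conditions

**Independence.** Dan et al. (2018) allow arbitrary components but need a suitable $\Lambda$ as input. We assume (2) and derive the rest from the data. A feature may be an entire view with arbitrary internal dependence, at a cost measured by $H$. The marginal $F^*$ must fit the model to accuracy $\delta/8$, whereas a mismatch in the labels enters only through $\Delta^*$.

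**Computation.** Our estimator uses exhaustive search. A polynomial-time version would learn decision trees under the uniform distribution in polynomial time, which to our knowledge remains open.

**Range of the trade-off.** We have not optimized the constants or the logarithms. Part 3 of Theorem 4.5 uses small $\varepsilon$ and classes with many components. We do not know whether $\widetilde O(K)$ labels and polynomially many unlabeled samples suffice when $\varepsilon$ is constant.

## A Proofs

Note that $\Gamma\ge16$. Set

$$\tau=\Gamma^{-9},\qquad\kappa=\Gamma^{-10t},\qquad D=\lceil100\,t\ell K^{1/t}\rceil.$$

Let $b$ and $p$ be the least powers of two with $b\ge1000D\ell$ and $p\ge1000t^2\ell$, and put $B=pb$. Let $S$ be the least power of two with $S\ge2400KBt\ell^2$. The numbers $B,2B,4B,\dots,S$ are called *levels*. Put

$$\sigma_*=\varepsilon S^{-6},\qquad\sigma_r=\varepsilon S^{-1/2}32^{-r}.$$

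Then $\sigma_{r+1}\ge\sigma_*$ for $0\le r\le\log_2(S/B)$. For $z=(z_1,\dots,z_d)\in(\mathbb R^q)^d$, define

$$\Psi_r(z)=\sum_{j=1}^d\min\{1,|z_j|^2/\sigma_r^2\}.$$

The function $\sqrt{\Psi_r(z-z')}$ is a metric. Truncated distances of this kind are familiar from the theory of Bernoulli processes (Talagrand, 2014).

For $v=(v_1,\dots,v_p)\in(\mathbb R^b)^p$, let $\Phi(v)=\bigotimes_{i=1}^p(1,v_i)$. We call the $v_i$ the *pieces* of $v$. On the unit ball, $|\Phi(v)|^2=\prod_i(1+|v_i|^2)\le e$. Differentiating along a segment then gives

$$|\Phi(v)|\le2,\qquad|\Phi(v)-\Phi(v')|\le2\sqrt p\,|v-v'|\qquad(|v|,|v'|\le1).\tag{5}$$

### A.1 Proof of Theorem 4.1

**Step 1: Reduction to a packing.** The *type* of $\theta$ is the sequence $(y_k,\lfloor K\lambda_k/\varepsilon\rfloor)_{k\le K}$. There are at most $\Gamma^{2K}\le e^S$ types. Fix a type that occurs in $\Theta(\theta_0)$. It determines the set $J=\{k:\lambda_k\ge\varepsilon/K\}$. Write

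$$x_k(\theta)=R\,(f_{k1},\dots,f_{kd})\in(\mathbb R^q)^d.$$

Suppose $\theta,\theta'$ have this type and $|x_k(\theta)-x_k(\theta')|\le\varepsilon$ for all $k\in J$. By (3), $h^2(f_k,f'_k)\le2\varepsilon^2$ for $k\in J$. Hence

$$d_{\rm TV}(P_\theta,P_{\theta'})\le\tfrac12\sum_k|\lambda_k-\lambda_k'|+\sum_{k\notin J}\lambda_k+\sqrt2\,\varepsilon\le3\varepsilon.$$

Let $\mathcal T$ be a maximal set of models of this type in $\Theta(\theta_0)$ such that $\max_{k\in J}|x_k(\theta)-x_k(\theta')|>\varepsilon$ for distinct members. It is finite, and it suffices to prove $\log|\mathcal T|\le CS(H+\log d)$.

If $S\ge Kd$, round each $Rf_{kj}$ to a $\sigma_*$-cover of $R\mathcal G$, which has $e^H$ points. Distinct members of $\mathcal T$ have distinct roundings, so $\log|\mathcal T|\le KdH\le SH$. From now on assume $S<Kd$. Then $S\le\Gamma$, $\sigma_*\ge\Gamma^{-6}$, and there are at most $2\ell$ levels.

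**Step 2: Describing the components in sequence.** Let $\theta$ be uniform on $\mathcal T$. For $k\in J$ in increasing order, define the *descriptor*

$$Z_k=(r_k,s_k,\widehat x_k)$$

by applying Lemma B.3 to $x_k(\theta)$, with $\nu$ the conditional law of $x_k(\theta)$ given the earlier descriptors $Z_{<k}$. Each descriptor is a function of $\theta$. We will show that

$$\mathbb E\sum_{k\in J}s_k\le S/2.\tag{6}$$

This implies the theorem. By Markov's inequality, at least half the members of $\mathcal T$ have $\sum_ks_k<S$. By Lemma B.3(i), $|x_k(\theta)-\widehat x_k|\le\varepsilon/16$, so the descriptors determine $\theta$ within $\mathcal T$. Each pair $(r_k,s_k)$ has at most $(2\ell)^2$ values. Counting the $\widehat x_k$ in sequence by Lemma B.3(iii) gives

$$|\mathcal T|/2\le(2\ell)^{2K}\,e^S(1+de^H)^{4S},$$

as required.

**Step 3: Sketches have short descriptions.** We use a Gaussian version of the hashing sketch of Charikar et al. (2002). Independently of $\theta$, draw independent $G_1,\dots,G_d\sim\mathcal N(0,I_q)$ and, for each level $s$, an independent uniformly random map $\pi_s:[d]\to[s]$. Define

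$$(A_sz)_u=\sum_{j:\,\pi_s(j)=u}\langle G_j,z_j\rangle,\qquad u\in[s].$$

Write $A$ for all this randomness. Call $A$ *good* if $\sum_j|G_j|^2\le10dq$, which has probability at least $0.9$.

**Claim.** *For good $A$, there is a partition of $\mathcal T$ with two properties.*

* *Members $\theta,\theta'$ of one class have the same level vector $(s_k)_{k\in J}$, and $|A_{s_k}(x_k(\theta)-x_k(\theta'))|\le\sigma_*$ for all $k\in J$.*
* *At most $\exp\big(\sum_ks_k/40+28KBt\ell^2\big)$ classes have a given level vector $(s_k)$.*

*Proof of the claim.* Fix a level $s$ and define the statistic $T(X)\in\mathbb R^s$ by

$$T_u(X)=\Gamma^{-1}\sum_{j:\,\pi_s(j)=u}G_j(X_j),$$

where $G_j(i)$ is the $i$th entry of $G_j$. Since $A$ is good, $|T|\le\Gamma^{-1}d\sqrt{10q}\le1$. Its mean under $f_k$ is $v_k=A_sx_k(\theta)/(R\Gamma)$.

Split $[s]$ into $s/B$ blocks, each consisting of $p$ pieces of length $b$. Write $T^a$ and $v_k^a$ for the restrictions to block $a$. Different entries of $T$ depend on disjoint sets of features, so

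$$\mathbb E_{f_k}\Phi(T^a)=\Phi(v_k^a).$$

Apply Lemma B.1 with $\phi_a=\Phi(T^a)$. It gives spaces $U_a$ that do not depend on $\theta$, and exceptional sets $E_a$ with $\sum_a|E_a|\le K$.

For each $a$ and $l\in E_a$, round $v_l^a$ to a point $\widetilde v_l^a$ in a fixed $\kappa\Gamma^{-2}$-net of the unit ball of $\mathbb R^B$. Record the list of pairs $(a,\widetilde v_l^a)$. The number of possible lists is at most

$$\big(1+S(3\Gamma^2/\kappa)^B\big)^K\le\exp(14KBt\ell).$$

The list determines the spaces $W_a=U_a+\operatorname{span}\{\Phi(\widetilde v_l^a):l\in E_a\}$, each of dimension at most $2K$. By Lemma B.1 and (5), every $k\in J$ satisfies

$$\operatorname{dist}(\Phi(v_k^a),W_a)\le\kappa/2+2K\sqrt p\,\kappa\Gamma^{-2}\le\kappa.$$

For each $k$ with $s_k=s$ and each block $a$, also record the cell containing $v_k^a$ in the partition that Lemma B.2 gives for $W_a$. For each $k$ there are at most $(e^{B/40})^{s/B}=e^{s/40}$ possibilities.

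Do this at each of the at most $2\ell$ levels. Put two models in the same class when their level vectors and all their records agree. The bound on the number of classes follows. Within a class, corresponding pieces of $v_k$ at level $s_k$ differ by at most $4\tau$. Hence the vectors $A_{s_k}x_k$ differ by at most $R\Gamma\cdot4\tau\sqrt{S/b}\le\Gamma^{-6}\le\sigma_*$. This proves the claim.

Fix orderings of $\mathcal T$ and of its partitions. For good $A$, take the first partition satisfying the claim, and let $M=M(\theta,A)$ be the first member of the class of $\theta$. For other $A$, let $M$ be a fixed member of $\mathcal T$. Then $M$ is measurable. Describing first its level vector and then its class bounds its conditional Shannon entropy:

$$\operatorname{Ent}(M\mid A)\le K\log(2\ell)+\tfrac1{40}\,\mathbb E\sum_ks_k+28KBt\ell^2.\tag{7}$$

**Step 4: Sketches are informative.** We show that for every $k\in J$,

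$$I(Z_k;M\mid Z_{<k},A)\ge\frac{\mathbb Es_k-B}{20}-\log4.\tag{8}$$

Write $Z_k=(r,s,\widehat x)$ and define the test function

$$\psi(Z_k,M,A)=\mathbf 1\{A\text{ good},\ s>B,\ s_k(M)=s\}\left(\frac s{12}-\frac{2|A_s(x_k(M)-\widehat x)|^2}{\sigma_r^2}\right).$$

Let $\theta'$ be a conditionally independent copy of $\theta$ given $Z_{<k}$, with $(\theta,\theta')$ independent of $A$. Put $M'=M(\theta',A)$. The mutual information in (8) is the Kullback–Leibler divergence between the laws of $(Z_{\le k},A,M)$ and $(Z_{\le k},A,M')$. The Donsker–Varadhan inequality therefore bounds it from below by

$$\mathbb E\,\psi(Z_k,M,A)-\log\mathbb E\,e^{\psi(Z_k,M',A)}.$$

Consider the first term. For good $A$ we have $s_k(M)=s$ and

$$|A_s(x_k(M)-\widehat x)|^2\le2|A_s(x_k(\theta)-\widehat x)|^2+2\sigma_*^2.$$

Since $A$ is independent of $\theta$, Lemma B.3(i) gives

$$\mathbb E\big[|A_s(x_k(\theta)-\widehat x)|^2\,\big|\,\theta\big]=|x_k(\theta)-\widehat x|^2\le4s\sigma_r^2/1024.$$

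Also $\sigma_*^2\le\sigma_r^2/1024$. Hence

$$\mathbb E\,\psi(Z_k,M,A)\ge\Big(\frac{0.9}{12}-\frac{20}{1024}\Big)\mathbb E\big[s\mathbf 1\{s>B\}\big]\ge\frac{\mathbb Es-B}{20}.$$

Now consider the second term. When the indicator in $\psi(Z_k,M',A)$ equals one, $s_k(\theta')=s$, and the claim gives

$$2|A_s(x_k(M')-\widehat x)|^2\ge|A_s(x_k(\theta')-\widehat x)|^2-2\sigma_*^2.$$

Condition on $\theta$ and suppose $s>B$. By Lemma B.3(ii), $\Psi_r(x_k(\theta')-\widehat x)\ge s/4$ except with probability $e^{-s/2}$. For such $\theta'$, Lemma B.4 applies to the average over $A$. Therefore

$$\mathbb E\big[e^{\psi(Z_k,M',A)}\,\big|\,\theta\big]\le1+e^{1/512}e^{s/12}\big(e^{-s/2}+e^{-0.09s}\big)\le4.$$

The same bound is trivial when $s=B$. This proves (8).

**Step 5: Conclusion.** By the chain rule, the left sides of (8) sum to $I((Z_k)_{k\in J};M\mid A)\le\operatorname{Ent}(M\mid A)$. Comparing with (7),

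$$\Big(\frac1{20}-\frac1{40}\Big)\mathbb E\sum_ks_k\le28KBt\ell^2+\frac{KB}{20}+K\log(8\ell)\le30KBt\ell^2.$$

This gives (6). ∎

### A.2 Proof of Theorem 4.2

Take an $\ell_1$-net of the weight simplex at radius $\delta/8$ and an $\ell_1$-net of $\mathcal G$ at radius $\delta/(8d)$. Together they give a $\delta/8$-net of the marginals with logarithmic size at most $CKdq\log(24d/\delta)\le C'\Gamma t\ell$.

We may assume that some $\theta$ has $d_{\rm TV}(F_\theta,F^*)\le\delta/8$. By (4) and the bound on $m$, with probability $1-\alpha/2$,

$$d_{\rm TV}(F_{\theta_0},F^*)\le3\delta/4+\delta/8=7\delta/8.$$

On this event, every $\theta$ in the definition of $\Delta^*$ belongs to $\Theta(\theta_0)$. So $\mathcal L(\theta_0)$ contains a law within $\Delta^*+3\varepsilon$ of $P^*$. The list is independent of the labeled sample. By (4) and Theorem 4.1, with conditional probability $1-\alpha/2$,

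$$d_{\rm TV}(\widehat P,P^*)\le3(\Delta^*+3\varepsilon)+\varepsilon.\qquad∎$$

### A.3 Proof of Corollaries 4.3 and 4.4

Let $e=d_{\rm TV}(\widehat P,P^*)$. The risk of any classifier differs by at most $e$ under the two laws, and $\widehat g$ is optimal under $\widehat P$. So its excess risk is at most $2e$.

Write $w_y,Q_y$ and $\widehat w_y,\widehat Q_y$ for the class probabilities and class conditionals of the two laws. Then

$$\min(w_y,\widehat w_y)\,\|Q_y-\widehat Q_y\|_1\le\|w_yQ_y-\widehat w_y\widehat Q_y\|_1+|w_y-\widehat w_y|.$$

Coupling mass $\min(w_y,\widehat w_y)$ within each class therefore costs at most $2e$. The remaining mass is at most $e$, so $W_1\le3e$. This proves Corollary 4.3. Both bounds hold on any feature space.

Part 1 of Corollary 4.4 follows from $H=O(q\ell)$. For parts 2 and 3, bin each feature into $q$ intervals so that every marginal is within $\varepsilon/d$ of its histogram in total variation. The binned data follow a product mixture exactly. Run the estimator on them and spread its output uniformly within the bins. This adds at most $\varepsilon$ to the total variation error.

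For part 2, use equal bins on $[-T,T]$ with $T=3L\sqrt{d/\varepsilon}$, and assign the tails to the end bins. The tails have mass at most $\varepsilon/(4d)$ and the densities are $L^2$-Lipschitz, so $q=\operatorname{poly}(dL/\varepsilon)$ suffices. The binned law is an $O(L)$-Lipschitz function of the mean and standard deviation. Hence $H=O(\log(KdL/\varepsilon))$.

For part 3, $q=\lceil(Ld/\varepsilon)^{1/\min(\beta,1)}\rceil$ equal bins suffice. Each bin has mass at least $1/(Lq)$, so (3) holds with $R=\sqrt{Lq}\le\Gamma$. The binned versions $\bar f,\bar f'$ of two densities satisfy $R|\bar f-\bar f'|\le\sqrt L\,\|f-f'\|_\infty$. A Hölder ball has sup-norm entropy $O(\rho^{-1/\beta})$ at radius $\rho$ (Kolmogorov and Tikhomirov, 1959). Hence $H=O((S^6/\varepsilon)^{1/\beta})$. In both cases, Theorem 4.2 gives the stated bounds. ∎

### A.4 Proof of Theorem 4.5

The notation in this proof is local. Code features and labels by $\pm1$. Densities and $L^p$ norms are taken with respect to the uniform law $U$ on the cube. Write a joint law as $U\cdot(F+yu)/2$, so that $F$ is the marginal density.

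We apply Lemma B.5 with $\eta=12\varepsilon$, for which $0.09\eta>\varepsilon$. The features are split as $(x,z)$ with $x\in\{\pm1\}^D$, and unused features are uniform. For $\omega\in\{\pm1\}^{N\times D}$, define the product densities

$$p_i^\pm(x)=\prod_{j=1}^D(1\pm\rho\,\omega_{ij}x_j),\qquad e_i=\frac{p_i^++p_i^-}2,\qquad o_i=\frac{p_i^+-p_i^-}2.$$

We will always have $a:=\rho\sqrt D\le1/5$. By Parseval's identity,

$$\Big\|o_i-\rho\sum_j\omega_{ij}x_j\Big\|_2\le\Big(\sum_{k\ge3}\frac{a^{2k}}{k!}\Big)^{1/2}\le\frac{a^3}2\le\frac a{50}.\tag{9}$$

We also use that a linear form $V$ in independent uniform signs satisfies $\|V\|_4^4\le3\|V\|_2^4$.

**Parts 1 and 2.** Let $N$ be the largest power of two with $N\le K/2$. Let $z\in[N]$ be encoded by $\log_2N$ features, and put $\rho=\eta/\sqrt D$. Component $(i,\pm)$ has weight $1/(2N)$ and label $\pm1$. It fixes $z=i$ and draws $x$ from $p_i^\pm$. Then $F=e_z(x)$ and $u=o_z(x)$.

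By (9), the norm conditions of Lemma B.5 hold with $\chi_{ij}=\sqrt N\,\mathbf 1\{z=i\}x_j$. Flipping $\omega_{ij}$ changes one feature in components of total weight $1/N$. Hence

$$h_{\rm unl}^2\le h_{\rm lab}^2\le\frac{2(1-\sqrt{1-\rho^2})}N\le\frac{2\eta^2}{ND}.$$

Taking $D=\lfloor d/2\rfloor$ proves part 2. For $D=1$ we have $F\equiv1$, so $h_{\rm unl}=0$, which proves part 1.

**Part 3.** By part 1 we may assume $K^{1/t}\ge8$. Put

$$N=\lfloor K/8\rfloor,\qquad D=\lfloor(K/4)^{1/t}/2\rfloor,\qquad\rho=2\eta\sqrt{N/D}.$$

Then $N,D\le K/8$ and $ND\ge K^{1+1/t}/256$. Also $D\rho\le3\varepsilon K\le\sqrt\varepsilon$. Let $z\in\{\pm1\}^N$. The mixture consists of two halves, each of weight $1/2$.

The first half carries the signal. For $i\in[N]$ and signs $\zeta,\zeta'$, it has a component with density $p_i^\zeta(x)(1+\zeta'z_i)$, weight $1/(8N)$ and label $\zeta\zeta'$. This uses $4N\le K/2$ components. Its normalized marginal is

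$$\frac1N\sum_ie_i(x)=1+\sum_{I\ne\emptyset}\gamma_Ix^I,\qquad x^I=\prod_{j\in I}x_j,\qquad|\gamma_I|\le\rho^{|I|}.$$

The second half cancels the low-order moments. It has a uniformly random label and density

$$1-\sum_{1\le|I|\le t}\gamma_Ix^I=\Big(1-\sum_{1\le|I|\le t}|\gamma_I|\Big)+\sum_{1\le|I|\le t}|\gamma_I|\big(1-\operatorname{sgn}(\gamma_I)x^I\big).$$

This is a convex combination, because $\sum_I|\gamma_I|\le\sum_{k\ge1}(D\rho)^k\le1$. Each density $1\pm x^I$ is a mixture of $2^{|I|-1}$ uniform laws on subcubes. With one copy for each label, the second half uses at most

$$2+\sum_{k=1}^t(2D)^k\le2(2D)^t\le K/2$$

components.

The full mixture therefore belongs to $\Theta$, and it has

$$F=1+\frac12\sum_{|I|>t}\gamma_Ix^I,\qquad u=\frac1{2N}\sum_iz_io_i(x).$$

Take $\chi_{ij}=z_ix_j$. The $L^2$ condition of Lemma B.5 follows from (9) and the orthogonality of the $z_i$. The $L^4$ condition follows by applying the fourth-moment bound in $z$, then Minkowski's inequality and the same bound in $x$.

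We have $|F-1|\le(D\rho)^{t+1}$ and $|u|\le D\rho$, so $F\pm u\ge1/2$. Let $\Delta F$ and $\Delta u$ be the changes caused by flipping $\omega_{ij}$. This flip changes $p_i^+$ by a function of squared norm $4\rho^2(1+\rho^2)^{D-1}\le5\rho^2$. The even part of that function above degree $t$ is $2N\Delta F$, and its odd part is $2Nz_i\Delta u$. Therefore

$$h_{\rm lab}^2\le\tfrac12\big(\|\Delta F\|_2^2+\|\Delta u\|_2^2\big)\le\frac{\rho^2}{N^2}=\frac{4\eta^2}{ND},\qquad h_{\rm unl}^2\le\tfrac12\|\Delta F\|_\infty^2\le2\varepsilon^{t+1}.$$

Thus $mh_{\rm unl}^2\le2\varepsilon$, and Lemma B.5 applies whenever $n\le cND/\varepsilon^2$. ∎

### A.5 Proof of Corollary 4.6

The lower bound is part 3 of Theorem 4.5. For the upper bound, apply Corollary 4.3 with accuracy and failure probability $\varepsilon/21$, so that the expected excess risk is at most $\varepsilon$. Here $\Gamma=42Kd/\varepsilon\le\varepsilon^{-3}$. Use $t'=\min\{\lfloor t/200\rfloor,\lceil\ell\rceil\}$ in place of $t$. The required unlabeled sample size is at most $C\varepsilon^{-150t'}\log(42/\varepsilon)\le\lfloor\varepsilon^{-t}\rfloor$. Since $K^{1/t'}\le eK^{400/t}$, we have $S(H+\log d)\le CK^{1+400/t}\ell^{10}$. ∎

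## B Additional lemmas

### B.1 Few exceptional vectors

The next lemma uses the rank of a matrix of moments and a choice of vectors of maximal volume. Both are standard tools for product mixtures (Feldman et al., 2008; Chen and Moitra, 2019). We need the bound $K$ to hold for the sum over all blocks.

**Lemma B.1.** *Let $\phi_1,\phi_2,\dots$ be finitely many vector-valued functions of $X$ that depend on pairwise disjoint sets of features, with $|\phi_a|\le2$. For a model $\theta$, write $\phi_{ak}(\theta)=\mathbb E_{f_k}\phi_a$, and let $U_a=\operatorname{span}\{\phi_{ak}(\theta_0):k\le K\}$. Suppose $\theta\in\Theta(\theta_0)$ has $\lambda_k\ge\varepsilon/K$ for all $k\in J$. Then there are sets $E_a\subseteq J$ with $\sum_a|E_a|\le K$ such that, for all $a$ and all $k\in J$,*

$$\operatorname{dist}\Big(\phi_{ak}(\theta)-\sum_{l\in E_a}\gamma_l\,\phi_{al}(\theta),\ U_a\Big)\le\kappa/2$$

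*for some coefficients $|\gamma_l|\le1$, which may depend on $a$ and $k$.*

*Proof.* Write $\phi_{ak}=\phi_{ak}(\theta)$, and let $z_{ak}$ be its projection onto $U_a^\perp$. Choose $E_a\subseteq J$ to maximize

$$(2/\kappa)^{|E|}\operatorname{vol}(z_{al}:l\in E),$$

where vol is the volume of the spanned parallelepiped and equals $1$ for $E=\emptyset$. The chosen vectors are linearly independent. Maximality has three consequences.

* Adding an index cannot help, so every $z_{ak}$ with $k\in J$ is within $\kappa/2$ of their span.
* Exchanging an index cannot help, so the projection of such a $z_{ak}$ onto that span has coefficients of absolute value at most $1$.
* Deleting an index cannot help, so each chosen vector is at distance at least $\kappa/2$ from the span of the others.

The first two give the stated approximation. By the third, there are dual vectors $\xi_{al}\perp U_a$ with $|\xi_{al}|\le2/\kappa$ and $\langle\xi_{al},\phi_{al'}\rangle=\mathbf 1\{l=l'\}$ for $l,l'\in E_a$.

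Consider the matrix indexed by pairs $(a,l)$ with $l\in E_a$,

$$Q_{(a,l),(a',l')}=\sum_{k=1}^K\lambda_k\langle\xi_{al},\phi_{ak}\rangle\langle\xi_{a'l'},\phi_{a'k}\rangle.$$

It has rank at most $K$. Keeping only the terms $k\in E_a$ shows that its $a$th diagonal block is at least $(\varepsilon/K)I$ in the positive semidefinite order.

For $a\ne a'$, independence within components gives

$$Q_{(a,l),(a',l')}=\mathbb E_{F_\theta}\big[\langle\xi_{al},\phi_a\rangle\langle\xi_{a'l'},\phi_{a'}\rangle\big].$$

The same expectation under $F_{\theta_0}$ vanishes, because $\xi_{al}\perp U_a$. The integrand is bounded by $16/\kappa^2$, so the entry has absolute value at most $32\delta/\kappa^2\le32\Gamma^{-3}$.

If there were $K+1$ pairs, their principal submatrix would have least eigenvalue at least $\varepsilon/K-32K\Gamma^{-3}>0$. This contradicts the rank bound. ∎

### B.2 Product tensors near a subspace

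This lemma is a multilinear relative of the small cover theorem of Diakonikolas and Kane (2020). We borrow their dichotomy: a group of variables either lies near a small subspace, or fixing it greatly constrains the other variables. We implement it with a log-determinant potential.

**Lemma B.2.** *Let $W\subseteq(\mathbb R^{b+1})^{\otimes p}$ be a subspace of dimension at most $2K$. The set*

$$\{v\in(\mathbb R^b)^p:|v|\le1,\ \operatorname{dist}(\Phi(v),W)\le\kappa\}$$

*can be partitioned into at most $e^{B/40}$ cells such that, within a cell, corresponding pieces differ by at most $4\tau$.*

*Proof.* We encode $v_1,\dots,v_p$ in order. Before step $i$, the code so far determines a subspace $W_i$ and a tolerance $\kappa_i\in[\kappa,1)$ such that

$$\operatorname{dist}(x\otimes y,W_i)\le\kappa_i,\qquad\text{where }x=(1,v_i),\quad y=\bigotimes_{i'>i}(1,v_{i'}).$$

Initially $W_1=W$ and $\kappa_1=\kappa$. Both $|y|$ and $|x\otimes y|$ lie in $[1,2]$, so $N_i:=\dim W_i\ge1$.

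Let $O$ be a matrix with orthonormal columns spanning $W_i$. For a subspace $V\subseteq\mathbb R^{b+1}$, let $\Pi_V$ be the projection onto $V^\perp$, and define

$$\Omega(V)=\log\det\big(I+\kappa_i^{-2}\,O^\top(\Pi_V\otimes I)O\big),\qquad\mu=\Omega(\{0\})/D.$$

Here $\Omega\ge0$ and $0<\mu\le21t\ell N_i/D$. Fix a minimizer $V$ of $\Omega(V)+\mu\dim V$, which exists by compactness. Comparing with $\{0\}$ shows that $\dim V\le D$.

*Case 1: $\operatorname{dist}(x,V)\le\tau$.* Record a point within $2\tau$ of $x$ from a $\tau$-net of the radius-$2$ ball of $V$. There are at most $\Gamma^{10D}$ choices. Contract the first tensor factor against its first coordinate vector. This map has norm one and sends $x\otimes y$ to $y$. Let $W_{i+1}$ be the image of $W_i$, and put $\kappa_{i+1}=\kappa_i$.

*Case 2: $\operatorname{dist}(x,V)>\tau$.* Record a point $v'$ within $\kappa$ of $v_i$ from a $\kappa$-net of the unit ball of $\mathbb R^b$. There are at most $\Gamma^{11tb}$ choices. Put $x'=(1,v')$. Then $|\Pi_Vx'|\ge\tau/2$, and

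$$x'\otimes y=Oz+e\qquad\text{with }|z|\le2,\quad|e|\le3\kappa_i.$$

Let $V'=V+\mathbb Rx'$ and $w=\Pi_Vx'/|\Pi_Vx'|$, so that $\Pi_V=\Pi_{V'}+ww^\top$. Define

$$\Sigma=I+\kappa_i^{-2}O^\top(\Pi_{V'}\otimes I)O,\qquad L=\kappa_i^{-1}(w^\top\otimes I)\,O\,\Sigma^{-1/2}.$$

By minimality of $V$,

$$\log\det(I+L^\top L)=\Omega(V)-\Omega(V')\le\mu.$$

Let $W_{i+1}$ be the span of the left singular vectors of $L$ with singular value at least $1$. It is determined by the code, and

$$N_{i+1}\le\mu/\log2\le0.31\,K^{-1/t}N_i.$$

Since $\Pi_{V'}x'=0$, we have $z^\top\Sigma z=|z|^2+\kappa_i^{-2}|(\Pi_{V'}\otimes I)e|^2\le13$. Thus $L\Sigma^{1/2}z$ is within $\sqrt{13}$ of $W_{i+1}$. Moreover,

$$|\Pi_Vx'|\,y=\kappa_iL\Sigma^{1/2}z+(w^\top\otimes I)e.$$

So $\operatorname{dist}(y,W_{i+1})\le2(\sqrt{13}+3)\kappa_i/\tau$, and we may take $\kappa_{i+1}=14\kappa_i/\tau$.

Through the first $t$ occurrences of Case 2, the tolerance is at most $\kappa(14/\tau)^t=(14/\Gamma)^t<1$. After the $t$th occurrence, the dimension would be at most $2\cdot0.31^t<1$, contradicting $|y|\ge1$. Hence Case 2 occurs fewer than $t$ times.

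We also record which case occurs at each step. The logarithm of the number of codes is then at most

$$p\log2+10pD\ell+11t^2b\ell\le22B/1000<B/40.$$

A code determines every piece to within $2\tau$, so the sets of points sharing a code are the required cells. ∎

### B.3 Choosing a scale

**Lemma B.3.** *Let $\nu$ be a finitely supported law on $(R\mathcal G)^d$. To each $x$ in its support one can assign an integer $0\le r\le\log_2(S/B)$, a level $s$ and a point $\widehat x$, such that:*

(i) *$|x-\widehat x|^2\le4s\sigma_{r+1}^2$;*

(ii) *if $s>B$, then $\nu\{x':\Psi_r(x'-\widehat x)<s/4\}\le e^{-s/2}$;*

(iii) *for each pair $(r,s)$ with $s<S$, the point $\widehat x$ takes at most $e^s(1+de^H)^{4s}$ values.*

*Proof.* Let $s_r(x)$ be the least level $s<S$ such that

$$\nu\{x':\Psi_r(x'-x)\le s\}\ge e^{-s},$$

and let $s_r(x)=S$ if there is none. This is nondecreasing in $r$ and has $\log_2(S/B)+1$ possible values. So $s_r(x)=s_{r+1}(x)$ for some $r\le\log_2(S/B)$. Assign to $x$ the least such $r$ and the common value $s$. If $s=S$, put $\widehat x=x$.

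Now fix $(r,s)$ with $s<S$. Among the points assigned this pair, choose a maximal set $\mathcal Z$ with $\Psi_{r+1}(z-z')>4s$ for distinct members. The balls $\{x':\Psi_{r+1}(x'-z)\le s\}$ for $z\in\mathcal Z$ are disjoint, and each has mass at least $e^{-s}$. Hence $|\mathcal Z|\le e^s$.

Given $x$, choose $z\in\mathcal Z$ with $\Psi_{r+1}(x-z)\le4s$. At most $4s$ indices have $|x_j-z_j|>\sigma_{r+1}$. At each of them, replace $z_j$ by a point within $\sigma_*$ of $x_j$ from a fixed cover of $R\mathcal G$ of size $e^H$. Call the result $\widehat x$. This gives (iii). Since $\sigma_*\le\sigma_{r+1}$, we have $|x-\widehat x|^2\le\sigma_{r+1}^2\Psi_{r+1}(x-z)$, which gives (i).

Finally, (i) implies $\sqrt{\Psi_r(x-\widehat x)}\le\sqrt s/16$. By the triangle inequality, the set in (ii) lies inside $\{x':\Psi_r(x'-x)\le s/2\}$. When $s>B$, this ball has mass less than $e^{-s/2}$ by minimality of $s_r(x)$. ∎

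### B.4 Sketches of distant points

**Lemma B.4.** *If $z\in(\mathbb R^q)^d$ is fixed and $\Psi_r(z)\ge s/4$, then*

$$\mathbb E\exp(-|A_sz|^2/\sigma_r^2)\le e^{-0.09s}.$$

*Proof.* Put $a_j=\min\{1,|z_j|^2/\sigma_r^2\}$. Conditioning on $\pi_s$ shows that $|A_sz|^2$ has the law of $\sum_j\gamma_{\pi_s(j)}^2|z_j|^2$, where $\gamma_1,\dots,\gamma_s$ are independent standard Gaussians, independent of $\pi_s$. Let $\zeta_u=1-e^{-\gamma_u^2}$. By convexity, $e^{-a_j\gamma_u^2}\le1-a_j\zeta_u$. Averaging over $\pi_s$ with the $\gamma_u$ fixed bounds the expectation by

$$\mathbb E\prod_j\Big(1-\frac{a_j}s\sum_u\zeta_u\Big)\le\mathbb E\exp\Big(-\frac14\sum_u\zeta_u\Big)=\big(\mathbb Ee^{-\zeta_1/4}\big)^s.$$

Since $\zeta_1\in[0,1]$ has mean $1-3^{-1/2}$, convexity gives

$$\mathbb Ee^{-\zeta_1/4}\le1-(1-e^{-1/4})(1-3^{-1/2})\le e^{-0.09}.\qquad∎$$

### B.5 A lower bound for classification

The last lemma is a version of Assouad's argument (see Tsybakov, 2009).

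**Lemma B.5.** *For $\omega\in\{\pm1\}^{N\times D}$, let $P_\omega=U\cdot(F_\omega+yu_\omega)/2$ be a joint law with labels $y=\pm1$. Let $\chi_{ij}$ be orthonormal in $L^2(U)$, and put $u_\omega^0=\eta(ND)^{-1/2}\sum_{ij}\omega_{ij}\chi_{ij}$. Suppose that for every $\omega$,*

$$\|u_\omega-u_\omega^0\|_2\le\eta/50,\qquad\|u_\omega^0\|_4^4\le9\eta^4.$$

*Let $h_{\rm lab}$ and $h_{\rm unl}$ be the largest Hellinger distances between the joint laws and between the marginals, respectively, of two sign arrays differing in one entry. If $nh_{\rm lab}^2+mh_{\rm unl}^2\le10^{-4}$, then every learner has expected excess risk at least $0.09\eta$ under some $P_\omega$.*

*Proof.* Hölder's inequality gives $\|u_\omega^0\|_1\ge\|u_\omega^0\|_2^3/\|u_\omega^0\|_4^2\ge\eta/3$. So the excess risk of a classifier $g$ is

$$\tfrac12\big(\|u_\omega\|_1-\langle u_\omega,g\rangle\big)\ge\tfrac12\big(\eta/3-\eta/25-\langle u_\omega^0,g\rangle\big).$$

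Draw $\omega$ uniformly, and let $\mathcal D$ be the data together with the learner's randomness. The laws of $\mathcal D$ under neighboring arrays are within $10^{-2}$ in total variation. By convexity, so are its laws given $\omega_{ij}=1$ and given $\omega_{ij}=-1$. That last distance equals $\mathbb E|\mathbb E[\omega_{ij}\mid\mathcal D]|$, so $\mathbb E\big(\mathbb E[\omega_{ij}\mid\mathcal D]\big)^2\le10^{-2}$. Since $\|\widehat g\|_2=1$,

$$\mathbb E\langle u_\omega^0,\widehat g\rangle\le\Big(\mathbb E\big\|\mathbb E[u_\omega^0\mid\mathcal D]\big\|_2^2\Big)^{1/2}\le\eta/10.$$

The average excess risk is therefore at least $\tfrac12(\tfrac13-\tfrac1{25}-\tfrac1{10})\eta>0.09\eta$. ∎

## References

- E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- A. Anandkumar, R. Ge, and M. Janzamin. Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553, 2014.
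- E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.
- M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 2010.
- G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.
- V. Castelli and T. M. Cover. On the exponential value of labeled samples. *Pattern Recognition Letters*, 1995.
- V. Castelli and T. M. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory*, 1996.
- M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
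- S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.
- C. Dan, L. Leqi, B. Aragam, P. Ravikumar, and E. P. Xing. Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073, 2018.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 2008.
- S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*, 2024.
- P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 2003.
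- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.
- J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 1977.
- B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 2023.
- Y. Lyu and P. Yang. Identifiability and estimation in high-dimensional nonparametric latent structure models. *COLT*, 2025.
- K. Nigam, A. K. McCallum, S. Thrun, and T. Mitchell. Text classification from labeled and unlabeled documents using EM. *Machine Learning*, 2000.
- K. Sinha and M. Belkin. The value of labeled and unlabeled examples when the model is imperfect. *NeurIPS*, 2007.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
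- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. Wang and M. Yuan. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.
- Y. Yang. Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Transactions on Information Theory*, 1999.
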